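# Randomized First-Order Methods Track a Translating Smooth Strongly Convex Objective at the Static Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear methods for time-varying optimization slow down with every mode added to their internal model. We show that this slowdown can be avoided when an unknown $L$-smooth, $\mu$-strongly convex function on $\mathbb R^d$ moves by translation and its gradient is measured exactly, once per step. For every fixed $d$ and every known Lipschitz recursion governing the velocity, a randomized method tracks the optimizer almost surely at the static asymptotic rate $1-\sqrt{\mu/L}$. If $n$ consecutive velocities also determine the position through a known Lipschitz map, where $n$ is the order of the recursion, then the error is eventually of order at most $k^{-k/(40n)}$. For periodic exosystems with no constant mode, this exponent is minimax optimal up to an absolute constant, and no deterministic method guarantees superlinear convergence. For known linear exosystems with bounded undamped trajectories and $n$ nonconstant modes, relative accuracy $\varepsilon$ takes at most $(2\sqrt{L/\mu}+9n)\ln(1/\varepsilon)$ steps in expectation, plus an overhead that is polynomial in the dimension, the order, and the conditioning.

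## 1. Introduction

A method that follows a moving optimizer without steady-state error has to predict its motion. The internal model approach does this by placing a copy of the exosystem inside the method [2], [3]. Van Scoy and Bianchin [1] combine this idea with convex robust control synthesis [4], obtaining linear time-invariant (LTI) methods for smooth strongly convex objectives.

These methods are much slower than their static counterparts. With $\kappa=L/\mu=10$ and six modes, the design in [1] has rate $0.9672$, while the triple momentum method [5] solves static problems at rate $0.6838$. Lower bounds for LTI methods explain the gap: a model with $p$ modes forces a $p$-th root in the rate [6], [7]. This raises the question of whether the loss belongs to the problem or to the class of methods.

For a quadratic objective, one could learn the Hessian and then read off the motion. That argument is unavailable for general smooth strongly convex functions. Their curvature can oscillate at every scale around the optimizer, so a change in the gradient reveals the length of a displacement only up to a factor $\kappa$. Our starting point is that such oscillation cannot persist around a *random* point. Since a translation moves all points together, the motion can be measured there instead.

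*Contributions:* We consider translating objectives in finite dimension, with exact gradients.

- We construct a randomized method that has the asymptotic rate of the static triple momentum method for any Lipschitz model of the velocity (Theorem 1). The exosystem may be unstable or chaotic. It may also be linear and unknown, given bounds on its order and spectral radius. Without a static mode, convergence is superlinear.
- For the exosystems of [1], we prove a non-asymptotic bound in which the number of modes is *added* to $\sqrt\kappa$, up to a polynomial overhead (Theorem 2). For LTI methods the two are multiplied.
- For periodic exosystems with no constant mode, we prove that the superlinear exponent has the optimal order and that randomization is necessary (Theorem 3).

The translation assumption cannot simply be dropped; see Section 5.

*Related works:* Prediction-correction and other model-based methods are surveyed in [8]. Methods that identify the model online appear in [9], [10], for quadratic or parameterized costs. The closest results on rates are the LTI bounds for minimal-order methods [6] and for polynomial motion [7]. The link between such bounds and gain margins is developed in [11]. For static problems, the triple momentum rate is optimal among deterministic methods when the dimension is unrestricted [12].

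Dither is a classical device for smoothing a nonlinearity [13], and periodic probing is used to track optimizers in extremum seeking [14]. Randomization has recently been shown to improve on fixed-step methods for static smooth convex problems [15]. Errors of the form $k^{-ck}$ are known for quasi-Newton methods under regularity of the Hessian [16], which we do not assume. Our main analytic tool, that a Lipschitz map is nearly affine at most locations and scales, is known as quantitative differentiation [17], [18]. Lemma 1 is an elementary version of Dorronsoro's estimate [17]. Our lower bounds use resisting oracles and random instances in the tradition of [19].

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\mathbf b_1,\dots,\mathbf b_d$ for the standard basis. We set $t_+=\max(t,0)$, $\kappa=L/\mu$, and $\rho_{\rm TM}=1-1/\sqrt\kappa$.

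## 2. Problem Setup

At each time $k=0,1,\dots$, consider the problem
$$\operatorname*{minimize}_{z\in\mathbb R^d}\ f(z-z_k^\star), \tag{1}$$
where both $f$ and the trajectory $z^\star$ are unknown.

**Assumption 1 (Objective).** The function $f$ is $L$-smooth and $\mu$-strongly convex with known $0<\mu<L$, and $\nabla f(0)=0$.

Thus $z_k^\star$ is the optimizer. We model its velocity $\delta_k=z_{k+1}^\star-z_k^\star$.

**Assumption 2 (Exosystem).** For known $n\ge1$, $\Lambda\ge1$, and $\Phi:(\mathbb R^d)^n\to\mathbb R^d$,
$$\delta_{k+n}=\Phi(\delta_k,\dots,\delta_{k+n-1}),\qquad |\Phi(\xi)-\Phi(\xi')|\le\Lambda\max_i|\xi_i-\xi_i'|. \tag{2}$$

The next assumption is used only for superlinear convergence.

**Assumption 3 (Absence of a static mode).** There is a known Lipschitz map $\Psi$ such that $z_k^\star=\Psi(\delta_k,\dots,\delta_{k+n-1})$ for all $k$.

**Example 1.**

(a) *Known linear exosystem.* Let $\theta_{k+1}=S\theta_k$, and let $z_k^\star$ be an unknown linear function of $\theta_k$. The possible trajectories are the sequences annihilated by the minimal polynomial $m(\mathsf z)=\sum_i m_i\mathsf z^i$ of $S$. Assumption 2 holds with $n=\deg m$. If $m(1)\ne0$, Assumption 3 follows from $m(1)z_k^\star=\sum_i m_i(z_k^\star-z_{k+i}^\star)$.

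(b) *Unknown linear exosystem.* Suppose we know only that $S$ has order at most $p$ and spectral radius at most $\varrho$. The difference of two possible velocity sequences is annihilated by a monic polynomial of degree $2p$ with roots of modulus at most $\varrho$. Hence $2p$ consecutive velocities determine the next one, with Lipschitz constant $(1+\varrho)^{2p}$. Coordinatewise Lipschitz extension gives (2) with $n=2p$.

(c) *Nonlinear exosystem.* Suppose the state update and the output map are known and Lipschitz, and the state is a Lipschitz function of the next $n$ velocities. Then Assumptions 2 and 3 both hold, again by extension. No stability is required.

A *method* chooses $z_k$ from past measurements and its own random numbers, and then receives
$$w_k=\nabla f(z_k-z_k^\star).$$
Every query counts as a decision, so exploration contributes to the tracking error. We count gradient evaluations, not arithmetic operations. An *instance* $(f,z^\star)$ is fixed before the random numbers are drawn, and its size is $R=\max_{0\le k\le n}|z_k^\star|$.

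**Definition 1.** A method *tracks with envelope* $(r_k)$ if
$$\mathbb P\big(|z_k-z_k^\star|\le R\,r_k\ \text{ for all }k\ge T\big)\to1\quad\text{as }T\to\infty,$$
uniformly over all instances with the given dimension, parameters, and model.

In particular, on each instance the bound holds almost surely for all large $k$.

**Problem 1.** Determine how much the exosystem must slow down tracking when arbitrary methods are allowed.

## 3. Tracking at the Static Rate

For an LTI method, the error dynamics of (1) are a feedback loop with one fixed gradient nonlinearity. This is the loop for which [1] performs synthesis. Suppose the model has $p$ roots, all on the unit circle. Then any LTI method with a strictly proper scalar transfer function $G$ has worst-case rate
$$\rho\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{1/p}. \tag{3}$$

This follows from the gain-margin argument of [7], [11], which we recall. Tracking scalar quadratics at rate $\rho$ forces $G$ to have poles at the $p$ roots and to omit $[1/L,1/\mu]$ on $|\mathsf z|>\rho$. Map the complement of that interval conformally onto the unit disk by $\psi$, with $\psi(\infty)=0$. The Schwarz lemma applied to $\psi\circ G$ gives $\rho^p\ge|\psi(0)|$, which is (3).

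Our main result has no such dependence on the model.

**Theorem 1 (Tracking at the static rate).** Fix $d<\infty$ and let Assumptions 1 and 2 hold.

(i) There is a randomized method that tracks with envelope $\rho^k$ for every $\rho>\rho_{\rm TM}$. In particular, on every instance,
$$\limsup_{k\to\infty}|z_k-z_k^\star|^{1/k}\le1-\sqrt{\mu/L}\quad\text{almost surely.}$$

(ii) If Assumption 3 also holds, there is a randomized method that tracks with envelope $k^{-k/(40n)}$.

The transient in Theorem 1 depends on $d$, $\kappa$, and the model, and our bound on it is very large. For the exosystems of [1], a variant has polynomial overhead.

Suppose $S$ is known and diagonalizable, with eigenvalues of unit modulus. Let $n\ge1$ be the number of its distinct eigenvalues other than $1$, and let $F$ be the $n\times n$ companion matrix with these eigenvalues. Windows of $n$ consecutive velocities evolve by $F\otimes I_d$. Define
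$$\Gamma=\sup_{t\ge0}\max\Big\{\|F^t\|,\ \Big\|\sum_{j<t}F^j\Big\|\Big\}<\infty .$$

**Theorem 2 (Additive cost of the model).** Under Assumption 1, for such an exosystem and any $\varepsilon\in(0,1)$, there is a randomized method with a stopping time $T$ such that, on every instance, $|z_k-z_k^\star|\le\varepsilon R$ for all $k\ge T$ and
$$\mathbb E\,T\le(2\sqrt\kappa+9n)\ln(1/\varepsilon)+\operatorname{poly}(d,n,\kappa,\Gamma).$$

For the periodic model $\mathsf z^N-1$, each entry of a later window is an entry of the first window or minus their sum. Hence $\Gamma\le N^{3/2}$. By comparison, (3) gives LTI methods a coefficient of about $N\sqrt\kappa/2$ in front of $\ln(1/\varepsilon)$ for large $\kappa$.

We describe the method next. All proofs are in the appendix.

## 4. Dither-Based Design

### 4.1 Transformations

Rescale so that $\mu=1$ and $L=\kappa$, and write $g=\nabla f$. Then
$$|x-x'|^2\le\langle g(x)-g(x'),x-x'\rangle,\qquad |g(x)-g(x')|\le\kappa|x-x'|. \tag{4}$$

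The method stores a *forecast* $\hat\delta$, which is a solution of (2), and a reference point obeying $\hat z_{k+1}=\hat z_k+\hat\delta_k$. Initially $\hat z_0=\hat\delta_0=\dots=\hat\delta_{n-1}=0$. It queries $z_k=\hat z_k+u_k$, where $u_k$ is the *offset*. With $x_k=\hat z_k-z_k^\star$ and $e_k=\hat\delta_k-\delta_k$,
$$w_k=g(x_k+u_k),\qquad x_{k+1}=x_k+e_k .$$
The *forecast error* at time $k$ is $E=\max_{0\le i<n}|e_{k+i}|$, computed for the current forecast.

Let $A\ge1$ be such that two solutions of (2) that differ by at most $E$ at $n$ consecutive times differ by at most $AE$ at the next $n+d+2$ times. We can always take $A=\Lambda^{n+d+2}$. In Theorem 2 we take $A=\sqrt n\,\Gamma$.

A *sweep* consists of queries at times $k,\dots,k+n$ with a common offset. It returns $\Delta_i=w_{k+i+1}-w_{k+i}$ for $0\le i<n$. By (4),
$$|e_{k+i}|\le|\Delta_i|\le\kappa|e_{k+i}|.$$
Let $\bar E$ be the least integer power of two that is at least $\max_i|\Delta_i|$. Then
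$$E\le\bar E\le2\kappa E. \tag{5}$$
If all $\Delta_i$ vanish, the forecast is exact forever. We then set $\bar E=0$ and let the phases below idle at offset zero.

A *correction* $(c_i)$ replaces the forecast by the solution of (2) whose values at the times $k+i$ are $\hat\delta_{k+i}-c_i$.

### 4.2 Analysis of one phase

Every phase begins with a sweep at offset zero, which defines $E$ and $\bar E$. Let $E^+$ be the forecast error at the first time after the phase. There are two kinds of phases.

A **guessing phase** applies independent corrections $c_i$, uniform in the ball of radius $\bar E$, and ends.

A **Newton phase** has a dither radius $\sigma$ and an accuracy $\eta\in(0,1/2]$. It lasts $\tau=(d+1)(n+2)\le6nd$ steps. Set
$$\vartheta=\frac{\eta}{2\kappa A},\qquad \alpha=\frac{\vartheta}{8A},\qquad s=\frac{2\kappa dA\bar E}{\alpha},\qquad h=2d\tau s .$$
After the first sweep, it proceeds as follows.

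1. Draw $y$ uniformly from $[-\sigma,\sigma]^d$, and draw $\zeta_0,\dots,\zeta_d$ uniformly from $[-h,h]^d$, all independently.
2. Query at the offsets $y+\zeta_0+s(\mathbf b_1+\dots+\mathbf b_j)$ for $j=0,\dots,d$. Let the columns of $B$ be the successive gradient differences divided by $s$.
3. For $t=1,\dots,d$, sweep at offset $y+\zeta_t$. Correct by the least-norm minimizers $c_i$ of $|Bc-\Delta_i|$ over $|c|\le|\Delta_i|$.

Each correction in step 3 multiplies the error by at most $1+\kappa$. Therefore, in either kind of phase,
$$E^+\le UE\quad\text{and}\quad|e_k|\le UE\ \text{ throughout},\qquad U:=(4\kappa A)^{d+1}. \tag{6}$$

Call a Newton phase *admissible* if $h\le\sigma/(4d)$ and $|x_k|\le\sigma/d$ at the start of step 2. From here on, $K$ denotes quantities bounded by a universal polynomial in $(d,n,\kappa,A)$, and $C$ denotes constants independent of the instance and of time.

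**Proposition 1 (One phase).** Fix an instance, $\sigma$, and $\eta$. There are numbers $\pi_\eta(2^l)\ge0$ with
$$\sum_{l\in\mathbb Z}\pi_\eta(2^l)\le K\eta^{-2}\ln(1/\eta)$$
such that every admissible Newton phase satisfies
$$\mathbb P\big(E^+>\eta^dE\ \big|\ \text{history through its first sweep}\big)\le\pi_\eta(\bar E).$$

The phase may fail at any given scale, but its failure probabilities are summable over all scales.

### 4.3 Identification of the motion

Guessing carries the method past the few scales at which Newton phases are unreliable. Define $\gamma>0$ by $U^\gamma=9/8$, and fix $\eta_0\le1/2$ with $\eta_0^\gamma\le1/4$.

An *identification* of length $T=\tau J$, with $J\ge5$, runs $J$ phases. After the first sweep of each phase, it chooses independently and uniformly among three options:

- a guessing phase;
- a Newton phase with $\eta=\eta_0$;
- a *fine* Newton phase with $\eta=J^{-0.49}$.

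Any unused steps are spent at offset zero.

Let $D=\max(|x_k|,E)$ at the start of the identification. Its first sweep gives $\bar D=\max(|w_k|,\max_i|\Delta_i|)\in[D,\kappa D]$. All Newton phases use $\sigma=C_1^J\bar D$. By (6), $|x_k|\le(1+\tau JU^J)D$ and $h\le C\sqrt J\,U^JD$. A sufficiently large constant $C_1$ therefore makes every Newton phase admissible.

**Proposition 2 (Identification).** During an identification, all tracking errors, all $|x_k|$, and the final forecast error are at most $e^{CT}D$. With probability $1-o(1)$ as $T\to\infty$, uniformly in the instance and the initial state, the final forecast error is at most $T^{-T/(38n)}D$.

### 4.4 The tracking method

Stage $i=1,2,\dots$ begins with an identification of length $T_i=\tau(\lceil e^{\sqrt i}\rceil+4)$.

- For Theorem 1(i), it then runs the triple momentum method in the offset variable, starting at rest from zero, for $T_i'=\lceil T_i\sqrt{\ln T_i}\rceil$ steps. The last offset is absorbed into $\hat z$.
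- For Theorem 1(ii), it instead resets $\hat z_k=\Psi(\hat\delta_k,\dots,\hat\delta_{k+n-1})$.

In the first case, identification occupies a vanishing fraction of the time. It is still accurate enough to make the objective appear static for the rest of the stage.

## 5. Limits on Convergence Rates

The following bounds hold in every dimension and for every $\kappa>1$. Exosystems are as in Example 1(a), and all instances satisfy $\sup_k|z_k^\star|\le1$.

**Theorem 3 (Lower bounds).**

(a) Suppose $S^N=I$ for some $N\ge1$. There is $c=c(S,\kappa)>0$ such that every deterministic method has an instance with $|z_k-z_k^\star|\ge c^{k+1}$ for all $k$.

(b) Suppose $S^N=I$, and let $n=\deg m$. For every randomized method and every sufficiently large $T$, there is an instance on which, with probability at least $1/2$,
$$\max_{T-n<k\le T}|z_k-z_k^\star|\ge T^{-5T/n}.$$

(c) There is $c=c(\kappa)>0$ such that, for every randomized method and every $T$, there is a static instance on which $|z_T-z^\star|\ge c^{T+1}$ with probability at least $1/2$.

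Part (c) is a standard type of bound [19], included for comparison. We draw several conclusions.

- For a known linear exosystem, a superlinear envelope exists exactly when $1$ is not an eigenvalue of $S$. In this sense an oscillating objective is easier to minimize than a stationary one.
- For periodic exosystems without that eigenvalue, the best envelope is $\exp(-\Theta(k\ln k/n))$ with absolute constants. Deterministic methods can guarantee only linear convergence.
- With six modes and $\kappa=10$, (3) bounds every LTI rate below by $0.896$. On translating objectives, Theorem 1 gives $0.6838$. We do not claim that $\rho_{\rm TM}$ is the best static rate in a fixed dimension.
- Theorem 1 does not extend to all objectives $f(z,\theta_k)$ allowed in [1]. That class contains $N$ unrelated functions presented in rotation. Each is queried once per period, so (c) rules out rates below $c^{1/N}$.

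## 6. Conclusions

For a translating smooth strongly convex objective, the order and instability of the exosystem need not affect the asymptotic tracking rate. Random dither exposes points where the gradient is nearly affine, and the motion can be identified there superlinearly. The construction relies on exact gradients and uses large exploratory offsets. Noisy measurements, limits on the offsets, and slowly deforming objectives remain open.

## Appendix A. Proof of Theorem 1

The proof rests on one lemma, from which we derive the two propositions.

Fix $\sigma>0$ and $M\ge2$, and let $Q=[-\sigma,\sigma]^d$. For $0<h\le\sigma/(4d)$, put $r=h/M$. Let $g_r(x)$ be the average of $g$ over $x+[-r,r]^d$. Its Jacobian $H(x)$ is continuous and symmetric, with $I\preceq H(x)\preceq\kappa I$. Define
$$\Omega_h(y)=\operatorname*{avg}_{u\in(1+1/d)[-h,h]^d}\Big(\frac{|g-g_r|^2(y+u)}{r^2}+\|H(y+u)-H(y)\|_F^2\Big),$$
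and let $\bar\Omega_h$ be the average of $\Omega_h$ over $(1+1/d)Q$.

**Lemma 1 (Quantitative differentiation).**

(i) If $\zeta$ is uniform on $[-h,h]^d$ and $|o|,|o+v|\le h/d$, then
$$\mathbb E\,\big|g(y+\zeta+o+v)-g(y+\zeta+o)-H(y)v\big|^2\le17\max(|v|,r)^2\,\Omega_h(y).$$

(ii) If $h$ ranges over a geometric progression of ratio two in $(0,\sigma/(4d)]$, then $\sum_h\bar\Omega_h\le K\ln M$.

*Proof.* (i) With $x=y+\zeta+o$, the norm in question is at most
$$|g-g_r|(x)+|g-g_r|(x+v)+|v|\int_0^1\|H(x+tv)-H(y)\|\,dt .$$
The density of each $\zeta+o+tv$ is at most $(1+1/d)^d\le e$ times the uniform density on $(1+1/d)[-h,h]^d$. Squaring and averaging gives the claim with constant $6e<17$.

(ii) Only values of $g$ on $(1+2/d)Q$ enter $\bar\Omega_h$. Take a $(d/\sigma)$-Lipschitz cutoff $\chi$ with values in $[0,1]$ that equals one on this cube and vanishes outside $(1+3/d)Q$. Since $g(0)=0$, the map $G=\chi g$ is $5\kappa d^{3/2}$-Lipschitz. Its support has volume at most $e^3\operatorname{vol}Q$. By Plancherel's identity,
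$$\int|\omega|^2|\hat G(\omega)|^2d\omega=\int\|DG\|_F^2\le K\operatorname{vol}Q. \tag{7}$$

Averaging over $[-r,r]^d$ has Fourier multiplier $\varphi(r\omega)$, where $\varphi(\omega)=\prod_j(\sin\omega_j)/\omega_j$. We have
$$|1-\varphi(\omega)|\le\min(2,|\omega|^2),\qquad|\varphi(\omega)|\le\min(1,\sqrt d/|\omega|).$$
Also $|e^{i\omega\cdot u}-1|\le\min(2,2\sqrt d\,h|\omega|)$ for every $u$ in the average. Replace $g$ by $G$, extend the integral over $y$ to $\mathbb R^d$, and apply Plancherel again:
$$
\begin{aligned}
\bar\Omega_h\operatorname{vol}Q
&\le\int\Big(\frac{|1-\varphi(r\omega)|^2}{r^2}+|\omega|^2\varphi(r\omega)^2\sup_u|e^{i\omega\cdot u}-1|^2\Big)|\hat G|^2d\omega\\
&\le K\int\min\Big(h|\omega|,\,1,\,\frac{M}{h|\omega|}\Big)^2|\omega|^2|\hat G|^2d\omega .
\end{aligned}
$$
For each $\omega$, the squared minimum sums over $h$ to at most $\log_2M+4$. The claim follows from (7). ∎

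**Proof of Proposition 1.** Put $a_t=\vartheta^{t-1}A\bar E$. Apply Lemma 1 with $r=a_d$. The ratio $M=h/r$ does not depend on $\bar E$, and $\ln M\le K\ln(1/\eta)$. Let $k_0$ be the first time of step 2, and set $Y=x_{k_0}+y$ and $H=H(Y)$.

The remaining queries form $d+1$ blocks: step 2, followed by the $d$ sweeps. For two consecutive queries in a block, let $v$ be the difference of the arguments of $g$, and let $\Delta$ be the difference of the gradients. Call step 2 *good* if all its pairs satisfy $|\Delta-Hv|\le s\alpha/(2d)$. Call sweep $t$ *good* if all its pairs satisfy $|\Delta-Hv|\le\alpha a_t$.

*Good blocks give contraction.* Through the end of sweep 1, all errors satisfy $|e_k|\le a_1$. In step 2 we have $v=s\mathbf b_j+e_k$ and $\kappa a_1=s\alpha/(2d)$. If step 2 is good, each column of $B-H$ thus has norm at most $\alpha/d$, so $\|B-H\|\le\alpha\le1/2$.

Suppose in addition that sweep $t$ is good and has error at most $a_t$. The true error $e_{k+i}$ is feasible in the problem defining $c_i$. Since $H\succeq I$,
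$$\tfrac12|c_i-e_{k+i}|\le|B(c_i-e_{k+i})|\le2|Be_{k+i}-\Delta_i|\le4\alpha a_t .$$
After the correction, all errors through the next sweep are therefore at most $8\alpha Aa_t=a_{t+1}$. If every block is good, induction and (5) give
$$E^+\le a_{d+1}\le\eta^dE.$$

*Probability of a first bad block.* Consider a block whose predecessors are all good. Its arguments of $g$ have the form $Y+\zeta_t+o$, where
$$|o|\le\tau a_1+ds\le h/d.$$
These vectors $o$ do not depend on $\zeta_t$, because the true motion is fixed and the forecast changes only between blocks. Moreover, $\max(|v|,r)$ is at most $2s$ in step 2 and at most $a_t$ in sweep $t$.

Lemma 1(i), Markov's inequality, and a union bound over the $d(n+1)$ pairs now bound the probability of a bad block, given $Y$, by $K\eta^{-2}\Omega_h(Y)$.

By admissibility, the density of $Y$ is at most $e$ times the uniform density on $(1+1/d)Q$. We may thus take $\pi_\eta(\bar E)=K\eta^{-2}\bar\Omega_h$ when $h\le\sigma/(4d)$, and zero otherwise. Since $h$ is a fixed multiple of $\bar E$, Lemma 1(ii) bounds the sum. ∎

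**Proof of Proposition 2.** The deterministic bounds follow from (2), (6), and the choice of $\sigma$.

Condition on the first sweep, which fixes $\sigma$. Let $E_j$ and $\bar E_j$ belong to phase $j$, and let $\mathcal H_j$ be the history through its first sweep. Zero error is absorbing and counts as success below.

*Step 1: drift outside finitely many scales.* Call a power of two *rough* if $\pi_{\eta_0}$ exceeds $1/4$ there. By Proposition 1, the number of rough values is at most an integer $N_0$ independent of $J$, $\sigma$, and the instance. If $\bar E_j$ is not rough, then $E_{j+1}\le\eta_0E_j$ with probability at least $\frac13\cdot\frac34=\frac14$. With (6), this gives
$$\mathbb E[E_{j+1}^\gamma\mid\mathcal H_j]\le\big(\tfrac34\cdot\tfrac98+\tfrac14\cdot\tfrac14\big)E_j^\gamma\le E_j^\gamma. \tag{8}$$

*Step 2: guessing.* Let $\lambda=2^{-1/\gamma}/(2\kappa)$. For $|e|\le E_j$, the ball of radius $\lambda E_j/A$ about $e$ meets the guessing ball in a set containing a ball of radius $\lambda E_j/(2A)$. Hence, at every scale,
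$$\mathbb P(E_{j+1}\le\lambda E_j\mid\mathcal H_j)\ge\tfrac13\Big(\frac{\lambda}{4\kappa A}\Big)^{nd}=:2q. \tag{9}$$

*Step 3: each scale is visited boundedly often in expectation.* Fix a power of two $b$. Call phase $j$ *marked* if $\bar E_j$ is rough or equals $b$. Call a marked phase $j$ *clean* if $E_i<E_j/(2\kappa)$ for all later phases $i$ up to and including the next marked one, or up to the end if there is none.

By (8), $E_i^\gamma$ is a nonnegative supermartingale from phase $j+1$ until the next marked phase. Given $E_{j+1}\le\lambda E_j$, the maximal inequality shows that it reaches
$$2(\lambda E_j)^\gamma=\big(E_j/(2\kappa)\big)^\gamma$$
with probability at most $1/2$. By (9), each marked phase is therefore clean with conditional probability at least $q$.

By (5), the marked phase following a clean one has a strictly smaller value of $\bar E$. Only $N_0+1$ such values are available. So if a visit to $b$ and the next $N_0$ marked phases that exist are all clean, then $b$ is never visited again. This has conditional probability at least $q^{N_0+1}$. The expected number of visits to $b$ is thus at most $q^{-(N_0+1)}$.

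*Step 4: most fine phases succeed.* Let $\eta=J^{-0.49}$. By Step 3 and Proposition 1, the expected number of fine phases with $E_{j+1}>\eta^dE_j$ is at most
$$q^{-(N_0+1)}\sum_l\pi_\eta(2^l)=O(J^{0.98}\ln J).$$
The number of fine phases is binomial with mean $J/3$. With probability $1-o(1)$, at least $0.33J$ of them therefore succeed. Allowing for the unused steps, the final error is then at most
$$\Lambda^TU^JJ^{-0.16dJ}D.$$
Since $0.16dJ\ge T/(37.5n)$ and $\ln J=\ln T-O(1)$, this is at most $T^{-T/(38n)}D$ for large $T$. ∎

**Proof of Theorem 1.** Let $D_i$ be the value of $D$ at the start of stage $i$, so that $D_1\le2R$. Let $\ell_i$ be the length of the stage. Let $I_i$ be the indicator that the high-probability bound of Proposition 2 fails. Its conditional mean given the past tends to zero uniformly.

For (i), we use the following result of [5]. The triple momentum method is an LTI recursion whose query points, started at rest on a static function with minimizer $u^\star$, satisfy
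$$|u_t-u^\star|\le C\rho_{\rm TM}^t|u_0-u^\star|,$$
with $C$ depending only on $\kappa$.

Let $x$ and $E$ be the reference error and forecast error after the identification. During the next $t$ steps, the reference error drifts by at most $t\Lambda^tE$. The recursion is linear and $g$ is Lipschitz, so its iterates differ by at most $e^{Ct}E$ from those for the static function $f(x+\cdot)$. Thus
$$D_{i+1}\le e^{CT_i}\rho_{\rm TM}^{T_i'}D_i+e^{CT_i'}E .$$
We have $T_i=o(T_i')$ and $T_i'=o(T_i\ln T_i)$. Hence $I_i=0$ implies $D_{i+1}\le\rho_{\rm TM}^{(1-o(1))\ell_i}D_i$.

For (ii), the reset gives $D_{i+1}\le CE$ directly.

In both cases, all tracking errors in stage $i$ are at most $e^{C\ell_i}D_i$, and
$$D_{i+1}\le D_i\exp\big(-(\nu-o(1))W_i+CW_iI_i\big). \tag{10}$$
Here $W_i=\ell_i$ and $\nu=\ln(1/\rho_{\rm TM})$ in case (i). In case (ii), $W_i=\ell_i\ln\ell_i$ and $\nu=1/(38n)$.

The weights are nondecreasing, and the last $\sqrt j$ of $W_1,\dots,W_j$ are comparable. So $W_j/\sum_{i\le j}W_i=O(j^{-1/2})$. For each $\epsilon>0$, the Azuma–Hoeffding inequality gives, for large $j$,
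$$\mathbb P\Big(\sum_{i\le j}W_iI_i>\epsilon\sum_{i\le j}W_i\Big)\le\exp(-\epsilon^2\sqrt j/C).$$
These bounds are summable and do not depend on the instance.

Finally, let $k$ lie in stage $j$. Then $\ell_j=o(k)$. Also $\sum_{i<j}W_i\sim k$ in case (i). In case (ii), $\sum_{i<j}W_i\sim k\ln k$, because $\ln\ell_i\sim\sqrt i$ and $\ln k\sim\sqrt j$. Multiplying the inequalities (10) proves both claims. ∎

## Appendix B. Proof of Theorem 2

Here a deterministic contraction replaces guessing.

*Damped sweeps.* The closure of $\{F^t:t\ge0\}$ is a compact group of matrices of norm at most $\Gamma$. Averaging over it gives a matrix $P$ with
$$F^{\mathsf T}PF=P,\qquad\Gamma^{-2}I\preceq P\preceq\Gamma^2I.$$
We suppress the factor $\otimes I_d$. Between corrections, the stacked window of errors $e$ has constant norm $|e|_P=(e^{\mathsf T}Pe)^{1/2}$.

A *damped sweep* uses offset zero and the correction $c=(\kappa\Gamma)^{-2}P^{-1}\Delta$. By (4), $\langle e,\Delta\rangle\ge|e|^2$ and $|\Delta|\le\kappa|e|$. Therefore
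$$|e-c|_P^2\le|e|_P^2-(\kappa\Gamma)^{-2}|e|^2\le(1-\kappa^{-2}\Gamma^{-4})|e|_P^2. \tag{11}$$

*Identification.* Run Newton phases with $\eta=1/(4\kappa)$. After each phase, sweep at offset zero to obtain $\bar E^+$.

- If $\bar E^+\le2^{-d}\bar E$, this sweep begins the next phase. By (5), this happens whenever $E^+\le\eta^dE$.
- Otherwise, perform a *repair*: run a fixed number of damped sweeps, enough to bring the forecast error below $2^{-d}E/(2\kappa)$. By (6) and (11), this takes at most $K$ steps, since $\ln U\le K$. Then begin the next phase.

In both cases, $\bar E$ decreases by a factor of at least $2^d$ from one phase to the next. Initially $\bar E\le2\bar D$, with $\bar D\le2\kappa R$ defined as in Section 4.3. Summing the errors over phases and repairs gives $|x_k|\le KU\bar D$. A fixed radius $\sigma=2^K\bar D$ thus makes all phases admissible.

Each scale occurs at most once, so Proposition 1 bounds the expected number of repairs by $K$. Stop when $\bar E\le\varepsilon\bar D/K_1$, for a polynomial $K_1$ chosen below. There are at most $1+d^{-1}\log_2(2K_1/\varepsilon)$ phases, each of length at most $6nd$. The expected time is therefore at most $9n\ln(1/\varepsilon)+K$.

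*Static optimization.* Freeze the forecast, and let $x$ be the current reference error. By the definition of $\Gamma$, at all later times
$$|x_k-x|\le\xi:=2\sqrt n\,\Gamma\varepsilon\bar D/K_1.$$
The measurements are thus gradients of $f(x+\cdot)$ with errors at most $\kappa\xi$.

Run Nesterov's method in the offset variable, from $u_0=0$, with step $1/\kappa$ and momentum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For a $1$-strongly convex, $\kappa$-smooth function $\phi$ with minimum zero and gradient errors $\epsilon_i$, Proposition 4 of [20] states that
$$\sqrt{\phi(u_t)}\le\rho_{\rm TM}^{t/2}\Big(\sqrt{2\phi(u_0)}+\sqrt2\sum_{i=1}^t|\epsilon_i|\,\rho_{\rm TM}^{-i/2}\Big).$$
It follows that
$$|u_t+x|\le\sqrt{2\kappa}\,e^{-t/(2\sqrt\kappa)}|x|+4\kappa^{3/2}\xi .$$

Choose $K_1$ so that $(4\kappa^{3/2}+1)\xi\le\varepsilon R/2$. After $2\sqrt\kappa\ln(1/\varepsilon)+K$ steps, the first term is also at most $\varepsilon R/2$. Holding the offset at $u_t$ from then on keeps the tracking error below $\varepsilon R$. Since $A=\sqrt n\,\Gamma$, every $K$ is polynomial in $(d,n,\kappa,\Gamma)$. ∎

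## Appendix C. Proof of Theorem 3

It suffices to treat $d=1$, since the other coordinates can carry a known static quadratic. Divide gradients by $(L+\mu)/2$. The admissible gradients are then the functions that vanish at zero and have slopes in $[1-\beta,1+\beta]$, where $\beta=(L-\mu)/(L+\mu)$.

### Part (a)

Choose a periodic scalar trajectory $v_k$ with $0<|v_k|\le1$. A generic trajectory has this property after scaling. We construct an instance with $z_k^\star=\theta v_k$.

Let $V=\{0\}\cup\{v_k:k\ge0\}$, let $\varrho$ be the least distance between distinct elements of $V$, and put $c_0=\varrho\beta/(24|V|)$.

The adversary keeps records $(z,v,w)$ of queries and answers, starting with $(0,0,0)$. We call $v$ the *class* of the record. For a candidate $\theta$, a record has position $x=z-v\theta$ and excess $a=w-x$. We maintain the following invariant $\mathcal I(\theta,r)$, starting from $(\theta,r)=(0,1)$:

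- records of different classes satisfy $|x-x'|\ge r$;
- records adjacent in position satisfy $|a-a'|\le\beta(|x-x'|-r)_+$.

Decreasing $r$ preserves the invariant. We also use two other operations.

*Moving the candidate.* If $|\theta'-\theta|\le\beta r/8$, then $\mathcal I(\theta',r/2)$ holds. Indeed, differences within a class do not change. Between classes, differences of positions and of excesses change by at most $\beta r/4$, and the order is preserved.

*Inserting a record.* Assume $\mathcal I(\theta',r/2)$, and suppose a new position is at distance at least $c_0r$ from all records of other classes. If it splits a gap into lengths $\ell_1$ and $\ell_2$, then
$$(\ell_1-c_0r)_++(\ell_2-c_0r)_+\ge(\ell_1+\ell_2-r/2)_+ .$$
So its excess can be chosen to give $\mathcal I(\theta',c_0r)$. If it lies beyond all existing positions, copy the excess of the nearest record.

A repeated pair $(z,v)$ receives its old answer. For a new pair, look for $\theta'$ within $\beta r/8$ of $\theta$ that permits insertion. If one exists, move to it and insert. Otherwise, replace $r$ by $c_0r$ and retry.

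*Counting retries.* Let $Z_{v'}$ be the set of recorded queries of class $v'$. Let $\mathcal N(Z,r)$ be the least number of closed intervals of length $r$ that cover $Z$.

As $\theta'$ varies, $z-(v-v')\theta'$ traces an interval $I$ of length between $\varrho\beta r/4$ and $r/2$. At a retry, for some $v'\ne v$, the $c_0r$-neighborhood of $Z_{v'}$ covers at least a fraction $1/|V|$ of $I$. This is a set of length at least $6c_0r$.

A minimal cover of $Z_{v'}$ by intervals of length $c_0r$ therefore has at least two members within distance $c_0r$ of $I$. These fit in a single interval of length $r$. Hence
$$\mathcal N(Z_{v'},c_0r)\ge\mathcal N(Z_{v'},r)+1 .$$
The sum $\sum_{v'}\mathcal N(Z_{v'},r)$ starts at one, never decreases, and is at most the number of records. So there are at most $k$ retries through time $k$. The radius after that query satisfies $r_k\ge c_0^{2k+1}$.

*The instance.* The total movement of the candidate after time $k$ is at most $r_k/2$. The candidates thus converge to some $\theta$ with $|\theta|\le1$. Summing the invariant over adjacent records and passing to the limit gives $|a-a'|\le\beta|x-x'|$ for all pairs.

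Extend the excess to a $\beta$-Lipschitz function $a$ on $\mathbb R$. Then $g(x)=x+a(x)$ is admissible and reproduces every answer. Separation from the record $(0,0,0)$ gives
$$|z_k-\theta v_k|\ge r_k/2\ge c_0^{2k+2}.\qquad∎$$

### Part (b)

Write the scalar trajectories as $z_k^\star=v_k^{\mathsf T}\theta$, where $\theta=(z_0^\star,\dots,z_{n-1}^\star)$. The vectors $v_k$ are periodic, and any $n$ consecutive ones form a basis. Draw $\theta$ uniformly from a fixed cube, small enough that $|z_k^\star|\le1$.

*A random gradient.* Let $\psi$ be smooth, equal to one on $[-\frac12,\frac12]$, and supported in $(-1,1)$. Put $J=\lceil T\ln^2T\rceil$ and $\eta_j=c_1J^{-1}\min(1,2^{(J-j)/2})$. With independent coefficients $a_{ji},b_{ji}$ uniform on $[-1,1]$, define
$$G(x)=\sum_{j\ge0}\sum_{i\in\mathbb Z}\eta_j2^{-j}\big(a_{ji}+b_{ji}(2^jx-i)\big)\psi(2^jx-i),$$
and set $g(x)=x+G(x)-G(0)$.

For a small constant $c_1$, the function $G$ is $C^1$ with $|G|,|G'|\le\beta$, so $g$ is admissible. For $|x-x'|\le2^{2-j}$,
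$$|g'(x)-g'(x')|\le C\sum_l\eta_l\min(1,2^{l-j})\le CJ\eta_j. \tag{12}$$

Let $x_k=z_k-z_k^\star$. We strengthen the oracle so that it returns the pair $(w_k,w_k')=(g(x_k),g'(x_k))$. We also reveal this pair at a fictitious time $-1$, with $z_{-1}=0$ and $v_{-1}=0$. That pair is independent of $\theta$.

Call time $k$ *regular* if $|x_k-x_l|\ge2^{-J}$ for all $l<k$ with $v_l\ne v_k$.

*The law of one answer.* Reveal a coefficient when the support of its bump is first queried. Condition on $\theta$, the method's random numbers, and everything revealed before a regular time $k\le T$. Let $x_l$ be an earlier point nearest to $x_k$.

If $x_l=x_k$, the answer repeats. Otherwise, let $j\ge0$ be least with $2^{1-j}\le|x_k-x_l|$. Some bump of level $j$ equals one at $x_k$, has derivative zero there, and has no earlier point in its support. Its two coefficients are unrevealed. The answer depends affinely on them with determinant $\eta_j^22^{-j}$. Its conditional density is therefore at most $2^j/(4\eta_j^2)$.

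The answer also lies in a rectangle, according to three cases.

1. If $j=0$, then $|w_k-z_k|\le3$ and $w_k'\in[0,2]$.
2. If $j\ge1$ and $v_l\ne v_k$, then $j\le J+1$, $|w_k-w_l|\le2^{3-j}$, and $w_k'\in[0,2]$.
3. If $j\ge1$ and $v_l=v_k$, then $x_k-x_l=z_k-z_l$, which determines $j$. By (12),
$$|w_k-w_l-w_l'(z_k-z_l)|\le CJ\eta_j2^{-j},\qquad|w_k'-w_l'|\le CJ\eta_j .$$

In each case, the area of the rectangle times the density bound is at most $CJ^2$. Counting repeated answers as point masses, there are at most $CTJ$ candidates. They can be listed from the past queries, the past answers, and $z_k$, without knowing $\theta$.

Let $\mathbb Q$ be the law of the experiment in which each answer is drawn by picking a candidate uniformly and then a uniform point in it. At a regular time, the true conditional law of the answer is at most
$$\Xi=CTJ^3=T^{4+o(1)}$$
times its law under $\mathbb Q$. By induction, for any event $\mathcal E$ determined by $\theta$ and $z_0,\dots,z_k$,
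$$\mathbb P(\mathcal E,\ \text{all times before }k\text{ are regular})\le\Xi^k\,\mathbb Q(\mathcal E). \tag{13}$$

*Conclusion.* Under $\mathbb Q$, the queries are independent of $\theta$. The nonzero differences $v_k-v_l$ take finitely many values. Applying (13) at the first irregular time bounds the probability of any irregular time up to $T$ by $CT^2\Xi^T2^{-J}$, which tends to zero.

The event $\max_{T-n<k\le T}|x_k|<T^{-5T/n}$ has $\mathbb Q$-probability at most $CT^{-5T}$. By (13), its true probability is at most $o(1)+C\,\Xi^TT^{-5T}=o(1)$. Averaging over $(g,\theta)$ yields a fixed instance with the claimed property. ∎

### Part (c)

Let $b=\beta/4$ and $r_j=(b/2)^j$. Draw independent fair signs $s_1,s_2,\dots$. Set $t_0=0$, $t_{j+1}=t_j+s_{j+1}br_j$, and $I_j=[t_j-r_j,t_j+r_j]$. These intervals are nested, and the two candidates for $I_{j+1}$ are disjoint. The limit $z^\star$ of the centers satisfies $|z^\star-t_j|\le r_j/2$.

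Define the measured gradient to equal $z$ outside $I_0$, to equal $\pm r_j$ at $t_j\pm r_j$, to vanish at $z^\star$, and to be affine in between. Its slopes inside $I_0$ are
$$\frac{1-b/2}{1-b/2\pm b}\in[1-\beta,1+\beta].$$

A query outside $I_j$ can be answered from $s_1,\dots,s_j$. For each query, reveal signs until the query lies outside the current interval. Each new sign ends this process with probability at least $1/2$. The expected number revealed through time $T$ is thus at most $2(T+1)$.

By Markov's inequality, $z_T\notin I_{4(T+1)}$ with probability at least $1/2$. In that event, $|z_T-z^\star|\ge r_{4(T+1)}/2$. Averaging over the signs gives a fixed instance. ∎

## References

[1] B. Van Scoy and G. Bianchin, "Convex synthesis of first-order methods for time-varying smooth strongly convex optimization," arXiv:2604.09926, 2026.

[2] G. Bianchin and B. Van Scoy, "The internal model principle of time-varying optimization," arXiv:2407.08037, 2024.

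[3] N. Bastianello, R. Carli, and S. Zampieri, "Internal model-based online optimization," *IEEE Trans. Autom. Control*, vol. 69, no. 1, 2024.

[4] C. Scherer and C. Ebenbauer, "Convex synthesis of accelerated gradient algorithms," *SIAM J. Control Optim.*, vol. 59, no. 6, 2021.

[5] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "The fastest known globally convergent first-order method for minimizing strongly convex functions," *IEEE Control Syst. Lett.*, vol. 2, no. 1, 2018.

[6] B. Van Scoy and G. Bianchin, "Temporal variabilities limit convergence rates in gradient-based online optimization," arXiv:2510.12512, 2025.

[7] A. X. Wu, I. R. Petersen, and I. Shames, "A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking," arXiv:2508.21335, 2025.

[8] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, "Time-varying convex optimization: Time-structured algorithms and applications," *Proc. IEEE*, vol. 108, no. 11, 2020.

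[9] W. J. A. van Weerelt, L. Zhang, S. Zhang, and N. Bastianello, "Self-identifying internal model-based online optimization," arXiv:2511.20411, 2025.

[10] S. Tripathi, A. A. Al Makdah, and F. Pasqualetti, "Online optimization with unknown time-varying parameters," arXiv:2503.14898, 2025.

[11] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

[12] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *J. Complexity*, vol. 68, 2022.

[13] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Autom. Control*, vol. 21, no. 5, 1976.

[14] C. T. Yilmaz, M. Diagne, and M. Krstic, "Perfect tracking of time-varying optimum by extremum seeking," arXiv:2402.14178, 2024.

[15] "On randomization in smooth convex optimization and beating the silver exponent," arXiv:2612.42935.

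[16] A. Rodomanov and Y. Nesterov, "Rates of superlinear convergence for classical quasi-Newton methods," *Math. Program.*, vol. 194, 2022.

[17] J. R. Dorronsoro, "A characterization of potential spaces," *Proc. Amer. Math. Soc.*, vol. 95, no. 1, 1985.

[18] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman, "Affine approximation of Lipschitz functions and nonlinear quotients," *Geom. Funct. Anal.*, vol. 9, 1999.

[19] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[20] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," in *Advances in Neural Information Processing Systems*, 2011.
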